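\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{exa}{Example}
\newtheorem{defn}{Definition}

\newcommand{\Rs}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Ys}{\mathscr{Y}}
\newcommand{\oE}{\overline{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\bz}{\mathbf{0}}
\DeclareMathOperator{\tra}{trace}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A Sharp Rank Bound for Universal Rigidity via the Strong Arnold Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(G,p)$ be an $r$-dimensional bar framework on $n\ge r+2$ vertices, and let $\rho$ be the largest rank of its positive semidefinite stress matrices. Connelly's test for universal rigidity requires $\rho=n-r-1$. Alfakih gave a test with no hypothesis on the rank: it is enough that some positive semidefinite stress matrix has the Strong Arnold Property. More generally, he showed that every positive semidefinite stress matrix confines the Cayley configuration spectrahedron of $(G,p)$ to an explicit subspace.

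We determine how much rank can be saved in this way. (i) The dimension of Alfakih's subspace is always at least $\sum_{j>\rho}\max\{n-j(r+1),0\}$. (ii) Whenever $\rho\ge1$ and $n>(r+1)\rho$, this bound is attained by a universally rigid framework. Its points can be chosen distinct if $r\ge2$, and in general position if also $\rho\ge2$. In particular, the least value of $\rho$ among frameworks that pass Alfakih's test is exactly $\lfloor (n-1)/(r+1)\rfloor$, where coincident points are allowed if $r=1$.
\end{abstract}

\section{Introduction and Main Results}

A {\em bar framework} $(G,p)$ consists of a simple graph $G$ on the vertices $1,\ldots,n$ and points $p^1,\ldots,p^n$ of $\Rs^r$, $r\geq 1$, not necessarily distinct. It is {\em $r$-dimensional} if the affine hull of the points is $\Rs^r$, and it is in {\em general position} if any $r+1$ of them are affinely independent. A framework $(G,q)$, in any dimension, is {\em equivalent} to $(G,p)$ if the two have the same edge lengths. A non-adjacent pair is {\em universally linked} if its distance takes a single value over all equivalent frameworks. When this holds for all such pairs, $(G,p)$ is {\em universally rigid}.

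Write $\oE(G)$ for the set of non-adjacent pairs, or {\em missing edges}. Each equivalent framework $(G,q)$ gives a vector $y$ indexed by $\oE(G)$, namely $y_{ij}=\|q^i-q^j\|^2-\|p^i-p^j\|^2$. These vectors make up the {\em Cayley configuration spectrahedron} $\Fs$. A {\em stress matrix} of $(G,p)$ is a symmetric matrix $\Omega$ of order $n$ that vanishes on the missing edges and satisfies
\[
\sum_j\Omega_{ij}=0 \quad\text{and}\quad \sum_j\Omega_{ij}p^j=\bz\qquad\text{for all } i.
\]
Let $\rho(G,p)$ be the largest rank of a positive semidefinite (PSD) stress matrix of $(G,p)$. For an $r$-dimensional framework it is at most $n-r-1$, and the classical test asks for this extreme value.

\begin{thm}[Connelly \cite{con82}, Alfakih \cite{alf07}]\label{thmcon}
Let $(G,p)$ be an $r$-dimensional framework on $n\ge r+2$ vertices. Suppose that $\rho(G,p)=n-r-1$ and that every affine image of $(G,p)$ equivalent to it is congruent to it. Then $(G,p)$ is universally rigid.
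\end{thm}

Alfakih removed the hypothesis on the rank. Let $\E(y)$ be the symmetric matrix with entries $y_{ij}$ on the missing edges and zeros elsewhere, and put
\[
\Ys(\Omega)=\{y:\ \Omega\,\E(y)=\bz\}.
\]
The matrix $\Omega$ has the {\em Strong Arnold Property} (SAP) if $\Ys(\Omega)=\{\bz\}$.

\begin{thm}[Alfakih \cite{alf17}]\label{thmalf}
Let $(G,p)$ be an $r$-dimensional framework on $n\ge r+2$ vertices, with $G$ connected and not complete, and let $\Omega$ be a nonzero PSD stress matrix of $(G,p)$. Then $\Fs\subseteq\Ys(\Omega)$. Consequently:
\begin{enumerate}
\item[(a)] if $y_{kl}=0$ for all $y\in\Ys(\Omega)$, then the missing edge $\{k,l\}$ is universally linked;
\item[(b)] if $\Omega$ has the SAP, then $(G,p)$ is universally rigid.
\end{enumerate}
\end{thm}

It is shown in \cite{alf17} that part (b) contains Theorem \ref{thmcon}, and that it is strictly stronger: it applies to a five-vertex framework in the plane for which $\rho(G,p)$ is one less than $n-r-1$. How far below $n-r-1$ can it reach?

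Every universally rigid framework with $n\ge r+2$ has $\rho(G,p)\ge1$ \cite{alf11}. Gortler and Thurston \cite{gt14} proved that the generic ones have $\rho(G,p)=n-r-1$. Connelly and Gortler \cite{cg15} showed that this can fail in general position, and characterized universal rigidity by sequences of stresses. For the related matrix completion problem, Tanigawa \cite{tan17} showed that such sequences may need linear length. The SAP of stress matrices is studied in \cite{cgt18,lv14,ot}, for frameworks whose coordinates span the whole null space of the matrix. We are not aware of an earlier lower bound on $\rho(G,p)$, under the hypothesis of Theorem \ref{thmalf}(b), that grows with $n$.

Our first result says that $\Ys(\Omega)$ can be small only if $\rho(G,p)$ is large. It needs no assumption of rigidity or general position. Write $x_+=\max\{x,0\}$.

\begin{thm}\label{thmlow}
Let $(G,p)$ be an $r$-dimensional framework on $n$ vertices and let $\rho=\rho(G,p)$. Then every PSD stress matrix $\Omega$ of $(G,p)$ satisfies
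\begin{equation}\label{eqmain}
\dim\Ys(\Omega)\ \ge\ \sum_{j>\rho}\bigl(n-j(r+1)\bigr)_+ .
\end{equation}
\end{thm}

Theorem \ref{thmlow} is proved at the end of Section \ref{secblocks}. For $\rho=0$ it reduces to Tur\'an's bound on the number of missing edges of a graph with no $K_{r+2}$. Our second result, proved in Section \ref{seclayers}, shows that (\ref{eqmain}) is sharp even when $\Fs$ is a single point.

\begin{thm}\label{thmsharp}
Let $r\ge1$, $\rho\ge1$ and $n>(r+1)\rho$. There is a universally rigid $r$-dimensional framework $(G,p)$ on $n$ vertices with $\rho(G,p)=\rho$, and with a PSD stress matrix for which equality holds in (\ref{eqmain}). If $r\ge2$, its points can be chosen distinct. If $r\ge2$ and $\rho\ge2$, they can be chosen in general position.
\end{thm}

The right side of (\ref{eqmain}) vanishes exactly when $n\le(r+1)(\rho+1)$, that is, when $\rho\ge\lfloor (n-1)/(r+1)\rfloor$. The two theorems therefore answer our question.

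\begin{cor}\label{cormin}
Let $r\ge1$ and $n\ge r+2$. Among the $r$-dimensional frameworks on $n$ vertices that have a PSD stress matrix with the SAP,
\[
\min\rho(G,p)=\left\lfloor\frac{n-1}{r+1}\right\rfloor .
\]
If $r\ge2$ and $n\ge2r+3$, the minimum is attained in general position.
\end{cor}

In the plane, for instance, Theorem \ref{thmalf}(b) lowers the required rank from $n-3$ to $\lfloor(n-1)/3\rfloor$, and no further. The bound concerns the largest available rank; an individual stress matrix with the SAP may have smaller rank.

The theorems also limit part (a). Fix $r\ge2$ and take $\rho=2$. We obtain arbitrarily large universally rigid frameworks in general position whose PSD stress matrices all have rank at most $2$. In them, at least $(1-o(1))n^2/(2r+2)$ universally linked pairs are missed by part (a), whichever $\Omega$ is used.

\begin{exa}\label{exoct}
Let $G$ be the graph on six vertices with missing edges $\{1,4\}$, $\{3,5\}$ and $\{2,6\}$. Place the vertices $1,\ldots,6$ at
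\[
(-1,0),\quad(0,0),\quad(1,0),\quad(-1,1),\quad(1,1),\quad(0,-1),
\]
as in Figure \ref{figoct}. For $w=(1,-2,1,0,0,0)^T$, the matrix $ww^T$ is a stress matrix. It has the SAP because $\E(y)w=(0,0,0,y_{14},y_{35},-2y_{26})^T$. Every affine dependency $z$ of the six points satisfies
\[
2z_1z_4+2z_3z_5+z_2z_6=-2z_4^2-2z_5^2-z_6^2 .
\]
A PSD stress matrix $\Omega$ is a sum of matrices $zz^T$ of this kind, so $2\Omega_{44}+2\Omega_{55}+\Omega_{66}=0$. Hence $\Omega$ is a multiple of $ww^T$, and $\rho(G,p)=1$ while $n-r-1=3$. By Corollary \ref{cormin}, in the plane no framework with more vertices combines the SAP with $\rho(G,p)=1$.
\end{exa}

\begin{figure}[ht]
\centering
\setlength{\unitlength}{0.6mm}
\thicklines
\begin{picture}(80,76)(-40,-38)
\put(-30,0){\circle*{2}}\put(0,0){\circle*{2}}\put(30,0){\circle*{2}}
\put(-30,30){\circle*{2}}\put(30,30){\circle*{2}}\put(0,-30){\circle*{2}}
\put(-37,-2){$1$}\put(-1.5,4){$2$}\put(33,-2){$3$}
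\put(-37,30){$4$}\put(33,30){$5$}\put(-1.5,-38){$6$}
\put(-30,0){\line(1,0){60}}\put(-30,30){\line(1,0){60}}
\put(-30,0){\line(2,1){60}}\put(30,0){\line(-2,1){60}}
\put(0,0){\line(1,1){30}}\put(0,0){\line(-1,1){30}}
\put(0,-30){\line(1,1){30}}\put(0,-30){\line(-1,1){30}}
\put(0,-30){\line(1,2){30}}\put(0,-30){\line(-1,2){30}}
\qbezier(-30,0)(0,-9)(30,0)
\end{picture}
\caption{The framework of Example \ref{exoct}. The curve represents the bar $\{1,3\}$.}
\label{figoct}
\end{figure}

The restriction $\rho\ge2$ in the last sentence of Theorem \ref{thmsharp} is necessary once $n\ge r+3$; see Proposition \ref{propone}. For $r=1$ our examples have coincident points, and we do not know the minimum in Corollary \ref{cormin} for distinct points on the line.

Corollary \ref{cormin} can also be read in the language of semidefinite programming, where the SAP is dual nondegeneracy and $\rho(G,p)=n-r-1$ is strict complementarity \cite{aho97,lv14}. It says that, for bar frameworks, nondegeneracy forces a fraction $1/(r+1)$ of the strictly complementary rank. Nothing of this kind holds for spectrahedra in general. For $n\ge3$, let $X$ and $Y$ be the matrices of the forms $x_1^2$ and $2x_1x_n+x_2^2+\cdots+x_{n-1}^2$, and consider $\{y:X+yY\succeq\bz\}$. The PSD matrices orthogonal to $X$ and $Y$ are the nonnegative multiples of $\Omega=\Diag(0,\ldots,0,1)$, and yet $\Omega Y\ne\bz$.

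\subsection{Notation}

Throughout, $d=r+1$. The all-ones vector is $e$, and $\Diag(\lambda)$ is the diagonal matrix with diagonal $\lambda$. For a set $U$ of vertices, $\Rs^U$ is the subspace of vectors in $\Rs^n$ supported on $U$. The space of symmetric matrices vanishing on $\oE(G)$ is $\Lc$. We write $\hat p^{\,i}\in\Rs^d$ for $p^i$ with a final coordinate $1$ appended, and $\hP$ for the $n\times d$ matrix with rows $(\hat p^{\,i})^T$. Thus the stress matrices are the $\Omega\in\Lc$ with $\Omega\hP=\bz$, and the {\em affine dependencies} are the vectors $z$ with $\hP^Tz=\bz$.

\section{Preliminaries}

This section collects the standard facts that we use.

\subsection{Stress Matrices and Homogeneous Coordinates}

\begin{lem}\label{lemmax}
Let $\Omega$ be a PSD stress matrix of rank $\rho(G,p)$. The column space of any PSD stress matrix $\Omega'$ lies in that of $\Omega$. Hence $\Ys(\Omega)\subseteq\Ys(\Omega')$.
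\end{lem}
\begin{proof}
The column space of the PSD stress matrix $\Omega+\Omega'$ is the sum of the two column spaces, and its dimension is at most $\rho(G,p)$.
\end{proof}

Our examples are easiest to describe by vectors $v^1,\ldots,v^n\in\Rs^d$. A {\em stress matrix of $(G,v)$} is a matrix $\Omega\in\Lc$ with $\sum_j\Omega_{ij}v^j=\bz$ for all $i$. The next lemma is the usual projective invariance of stresses; compare \cite[Section 4]{cgt18}.

\begin{lem}\label{lemproj}
Let $v^1,\ldots,v^n$ be nonzero vectors spanning $\Rs^d$. There are an $r$-dimensional framework $(G,p)$, an invertible matrix $A$ and nonzero scalars $\mu_i$ with $\hat p^{\,i}=\mu_iAv^i$. With $D=\Diag(\mu)$, the map $\Omega\mapsto D^{-1}\Omega D^{-1}$ is a rank-preserving bijection from the PSD stress matrices of $(G,v)$ to those of $(G,p)$. Moreover, $\Ys(D^{-1}\Omega D^{-1})$ is the image of $\Ys(\Omega)$ under $y_{ij}\mapsto\mu_i\mu_jy_{ij}$.
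\end{lem}
\begin{proof}
Choose $A$ so that no $Av^i$ has last coordinate zero, and scale that coordinate to $1$. The other statements follow by substitution.
\end{proof}

\subsection{Tur\'an's Theorem}

For an integer $N$, let $\tau(N)=\sum_{j\ge1}(N-jd)_+$. This function is nondecreasing, and the right side of (\ref{eqmain}) is $\tau(n-d\rho)$. If $N\ge0$ is split into $d$ nonnegative parts $N_0,\ldots,N_r$ that differ by at most one, then
\begin{equation}\label{eqtau}
\sum_s\binom{N_s}{2}=\sum_{j\ge1}\sum_s(N_s-j)_+=\tau(N).
\end{equation}

\begin{thm}[Tur\'an \cite{tur41}]\label{thmtur}
A graph on $N$ vertices with no $K_{d+1}$ has at least $\tau(N)$ missing edges.
\end{thm}

\section{The Blocks of a Framework}\label{secblocks}

In this section $(G,p)$ is $r$-dimensional, $\Omega$ is a PSD stress matrix of rank $\rho=\rho(G,p)$, and $W$ is its column space. We first split the vertices into blocks according to $W$. We then apply Theorem \ref{thmtur} to a graph whose vertices are some of these blocks.

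\subsection{Tight Blocks}

The vectors $\lambda$ with $\Diag(\lambda)W\subseteq W$ form a subspace of $\Rs^n$ that contains $e$ and is closed under entrywise products. They are therefore exactly the vectors that are constant on each part of some partition $V_1,V_2,\ldots$ of the vertices. We call these parts the {\em blocks}.

Let $\Pi_a$ be the coordinate projection onto $\Rs^{V_a}$. Then $\Pi_aW\subseteq W$, so $W$ is the orthogonal sum of the spaces $W_a=\Pi_aW$. Put $\rho_a=\dim W_a$ and $\Omega_a=\Pi_a\Omega\Pi_a$. The matrix $\Omega_a$ is PSD, lies in $\Lc$ and has column space $W_a\subseteq W$. Hence it is a stress matrix.

The next proof produces stress matrices by rescaling an orthogonal representation. This device was used by Alfakih in \cite{alf17b}.

\begin{lem}\label{lemblock}
Every block satisfies $|V_a|\le d\rho_a+1$. If equality holds, then every $n\times d$ matrix with columns in $W_a$ equals $\Omega_a\Diag(\lambda)\hP$ for some $\lambda\in\Rs^{V_a}$.
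\end{lem}
\begin{proof}
The linear map $\lambda\mapsto\Omega_a\Diag(\lambda)\hP$ sends $\Rs^{V_a}$ into the space of such matrices, which has dimension $d\rho_a$. It suffices to show that its kernel is one-dimensional. The kernel contains $\Pi_ae$. Let $\lambda$ be in the kernel and put $\Lambda=\Diag(\lambda)$. Then $\Lambda\Omega_a\Lambda$ is a PSD stress matrix with column space $\Lambda W_a=\Lambda W$. By Lemma \ref{lemmax}, $\Lambda W\subseteq W$, so $\lambda$ is constant on $V_a$.
\end{proof}

Call a block {\em tight} if $|V_a|=d\rho_a+1$.

\begin{lem}\label{lemtight}
There are at least $n-d\rho$ tight blocks. Each tight block $V_a$ is either a single vertex with $W_a=\{\bz\}$, or its points affinely span $\Rs^r$.
\end{lem}
\begin{proof}
The integers $|V_a|-d\rho_a$ sum to $n-d\rho$. They equal $1$ for tight blocks and are nonpositive otherwise. This proves the first claim. A tight block with $\rho_a=0$ has one vertex. Suppose that $V_a$ is tight, that $\rho_a>0$, and that $h\in\Rs^d$ is orthogonal to $\hat p^{\,i}$ for all $i\in V_a$. By Lemma \ref{lemblock}, $h$ lies in the null space of every $n\times d$ matrix with columns in $W_a$. Hence $h=\bz$.
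\end{proof}

\subsection{Loose Pairs of Blocks}

Two distinct blocks form a {\em loose pair} if some nonzero $y\in\Ys(\Omega)$ is supported on the missing edges between them. Let $K_a$ be the orthogonal complement of $W_a$ in $\Rs^{V_a}$, and let $Q_a$ be the orthogonal projection of $\Rs^n$ onto $K_a$. Then $\Omega Q_a=\bz$. Also, $K_a$ contains the columns of $\Pi_a\hP$, so $K_a\ne\{\bz\}$.

\begin{lem}\label{lemloose}
Suppose that distinct blocks $V_a$ and $V_b$ do not form a loose pair. For every $n\times n$ matrix $M$ there is a matrix $X$, supported on the positions $(i,j)\in V_a\times V_b$ for which $\{i,j\}$ is an edge, such that $Q_aXQ_b=Q_aMQ_b$.
\end{lem}
\begin{proof}
Otherwise some nonzero matrix $B=Q_aBQ_b$ is orthogonal to every such $Q_aXQ_b$, and hence to every such $X$. Then $B+B^T=\E(y)$ for a nonzero $y$ supported on the missing edges between $V_a$ and $V_b$. Since $\Omega Q_a=\Omega Q_b=\bz$, we have $y\in\Ys(\Omega)$, a contradiction.
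\end{proof}

The following lemma is the main step.

\begin{lem}\label{lemkey}
Among any $d+1$ tight blocks there is a loose pair.
\end{lem}
\begin{proof}
Suppose that $V_1,\ldots,V_{d+1}$ are tight and that no two of them form a loose pair. Let $U$ be their union. With sums over these blocks only, put
\[
W_U=\sum W_a,\qquad K=\sum K_a,\qquad Q=\sum Q_a,\qquad \Omega_U=\sum\Omega_a,\qquad \hP_U=\sum\Pi_a\hP .
\]
Let $R\subseteq K$ be the column space of $\hP_U$. It consists of the restrictions to $U$ of affine functions. Since $\dim K\ge d+1>\dim R$, the orthogonal complement $K'$ of $R$ in $K$ is nonzero. We construct a PSD stress matrix whose column space contains $K'$. As $K'$ is orthogonal to $W$, this will contradict Lemma \ref{lemmax}.

\smallskip
{\em Step 1: ignoring the missing edges between blocks.}
A {\em transversal} is a set consisting of one vertex from each of the $d+1$ blocks. For each transversal take the orthogonal projection onto the space of affine dependencies supported on it, and let $M$ be the sum of these projections. Then $M$ is PSD and supported on $U\times U$, and $M\hP_U=\bz$. Also $M_{ij}=0$ for distinct $i,j$ in one block. We claim that the null space of $M$ in $\Rs^U$ is exactly $R$.

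The one-vertex blocks among $V_1,\ldots,V_{d+1}$ are pairwise adjacent, since two non-adjacent ones would form a loose pair. An affine dependency $z$ supported on them thus gives a stress matrix $zz^T$. So $z\in W$, and $z=\bz$ because every vector of $W$ vanishes at these vertices. Hence their points are affinely independent. In particular some block, say $V_{d+1}$, has more than one vertex. All such blocks span $\Rs^r$ by Lemma \ref{lemtight}. We can therefore choose vertices $i_a\in V_a$, $1\le a\le d$, whose points form an affine basis.

Let $f\in\Rs^U$ satisfy $Mf=\bz$. On each transversal, $f$ agrees with an affine function. After subtracting an element of $R$, we may assume that $f$ vanishes at $i_1,\ldots,i_d$. Adding any vertex of $V_{d+1}$ to these gives a transversal, so $f$ vanishes on $V_{d+1}$. Now let $b\le d$. Since $V_{d+1}$ spans, we can exchange $i_b$ for a vertex of $V_{d+1}$ and still have an affine basis. The same argument then shows that $f$ vanishes on $V_b$. This proves the claim, so $M$ is positive definite on $K'$.

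\smallskip
{\em Step 2: correcting the support.}
For each $a<b$, replace the $V_a\times V_b$ submatrix of $M$ by the one given by Lemma \ref{lemloose}, and the $V_b\times V_a$ submatrix by its transpose. We obtain $M'\in\Lc$, supported on $U\times U$, with $QM'Q=QMQ$. Since $Q\hP_U=\hP_U$,
\[
QM'\hP=QM'Q\hP_U=QM\hP_U=\bz .
\]
Hence the columns of $M'\hP$ lie in $W_U$.

\smallskip
{\em Step 3: restoring equilibrium.}
The blocks are tight, so Lemma \ref{lemblock} gives a diagonal matrix $\Lambda$ with $\Omega_U\Lambda\hP=-M'\hP$. Put
\[
M''=M'+\Omega_U\Lambda+\Lambda\Omega_U .
\]
Then $M''\in\Lc$ and $M''\hP=\bz$, so $M''$ is a stress matrix supported on $U\times U$. Moreover $QM''Q=QMQ$, so $M''$ is positive definite on $K'$.

Finally, $\Rs^U$ is the orthogonal sum of $R$, $K'$ and $W_U$. Both $M''$ and $\Omega_U$ annihilate $R$. The matrix $\Omega_U$ also annihilates $K'$ and is positive definite on $W_U$. By taking a Schur complement, we see that $M''+t\Omega_U$ is positive definite on $K'+W_U$ for large $t$. It is then a PSD stress matrix with column space $K'+W_U$, as required.
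\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmlow}]
By Lemma \ref{lemmax} we may assume that $\Omega$ has rank $\rho$. Form the graph on the tight blocks whose missing edges are the loose pairs. It has at least $n-d\rho$ vertices by Lemma \ref{lemtight}, and no $K_{d+1}$ by Lemma \ref{lemkey}. By Theorem \ref{thmtur} there are at least $\tau(n-d\rho)$ loose pairs. Each gives a nonzero vector of $\Ys(\Omega)$, and these vectors have disjoint supports.
\end{proof}

\section{Frameworks Attaining the Bound}\label{seclayers}

The extremal frameworks are built from layers, each of which carries a PSD stress of its own. We join the layers by enough edges to fix all distances between them. A quadratic form, generalizing the identity in Example \ref{exoct}, shows that these edges do not raise the largest rank of a PSD stress matrix. It is a certificate of the kind supplied by the semidefinite Farkas lemma.

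\subsection{Layered Frameworks}

\begin{defn}
A {\em layer of width $g$} consists of $g\times d$ matrices $P_0,\ldots,P_r$, a $d\times g$ matrix $L$, and orthonormal bases $\B_0,\ldots,\B_r$ of $\Rs^g$, such that:
\begin{enumerate}
\item $P_0+\cdots+P_r=\bz$;
\item each matrix $S_s=P_sL$ is symmetric, and $o^TS_so=0$ for all $o\in\B_s$.
\end{enumerate}
The {\em vectors of the layer} are the $dg$ vectors $P_s^To$, where $0\le s\le r$ and $o\in\B_s$.
\end{defn}

In a sequence of $m$ layers, we denote the data of the $a$th layer by $g_a$, $P_{a,s}$, $L_a$, $\B_{a,s}$ and $S_{a,s}$. For a family $z=(z_{a,s})$ of vectors $z_{a,s}\in\Rs^{g_a}$, where $1\le a\le m$ and $1\le s\le r$, put
\[
\varphi(z)=\sum_{s=1}^r\Bigl(\sum_a z_{a,s}^TP_{a,s}L_az_{a,s}+2\sum_{a<b}z_{b,s}^TP_{b,s}L_az_{a,s}\Bigr).
\]

\begin{defn}
The sequence is {\em definite} if $\varphi(z)<0$ for every nonzero $z$ such that
\begin{equation}\label{eqcons}
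\sum_a\sum_{s=1}^rP_{a,s}^Tz_{a,s}=\bz .
\end{equation}
\end{defn}

Definiteness depends only on the matrices $P_{a,s}$ and $L_a$. By compactness of the unit sphere, it survives small changes of these matrices.

A sequence of layers defines a graph $\Gamma$. Its vertices are the triples $i=(a,s,o)$ with $o\in\B_{a,s}$. We call $a$ the {\em layer} and $s$ the {\em colour} of $i$, and we write $o^i=o$ and $v^i=P_{a,s}^To$. The vertices of layer $a$ and colour $s$ form the {\em cell} $C_{a,s}$. Two distinct vertices are non-adjacent exactly when
\begin{itemize}
\item they have the same colour, or
\item they lie in different layers and the one in the higher layer has colour $0$.
\end{itemize}

\begin{lem}\label{lemdef}
Let the sequence be definite, and let the Gram matrix of the vectors $x^i$ be a stress matrix of $(\Gamma,v)$. Put $X_{a,s}=\sum_{i\in C_{a,s}}x^i(o^i)^T$, so that $x^i=X_{a,s}o^i$ for $i\in C_{a,s}$. Then $X_{a,s}=X_{a,0}$ for all $a$ and $s$.
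\end{lem}
\begin{proof}
Put $Z_{a,s}=X_{a,s}-X_{a,0}$. Equilibrium gives $\sum_ix^i(v^i)^T=\bz$, that is, $\sum_a\sum_{s=0}^rX_{a,s}P_{a,s}=\bz$. Since $\sum_{s=0}^rP_{a,s}=\bz$, this reads
\begin{equation}\label{eqZ}
\sum_b\sum_{s=1}^rZ_{b,s}P_{b,s}=\bz .
\end{equation}
If no edge joins two distinct cells $C_{a,s}$ and $C_{b,t}$, then $X_{a,s}^TX_{b,t}=\bz$. For $b<a$ this gives $X_{a,0}^TZ_{b,s}=\bz$, and for $b>a$ it gives $X_{a,s}^TZ_{b,s}=\bz$. Thus
\begin{equation}\label{eqoff}
X_{a,0}^TZ_{b,s}=\begin{cases}\bz&\text{if } b<a,\\ -Z_{a,s}^TZ_{b,s}&\text{if } b>a.\end{cases}
\end{equation}
The vectors $x^i$ in one cell are mutually orthogonal. Hence, for $0\le s\le r$,
\[
\tra(X_{a,s}^TX_{a,s}S_{a,s})=\sum_{i\in C_{a,s}}\|x^i\|^2\,(o^i)^TS_{a,s}o^i=0 .
\]
Substitute $X_{a,s}=X_{a,0}+Z_{a,s}$ and sum over $0\le s\le r$. The matrices $S_{a,s}$ are symmetric with sum zero, so
\begin{equation}\label{eqdiag}
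-2\sum_{s=1}^r\tra(X_{a,0}^TZ_{a,s}S_{a,s})=\sum_{s=1}^r\tra(Z_{a,s}^TZ_{a,s}S_{a,s}).
\end{equation}
Now multiply (\ref{eqZ}) by $-2X_{a,0}^T$ on the left and by $L_a$ on the right, take the trace, and sum over $a$. By (\ref{eqoff}) and (\ref{eqdiag}),
\[
\sum_{s=1}^r\Bigl(\sum_a\tra(Z_{a,s}^TZ_{a,s}P_{a,s}L_a)+2\sum_{a<b}\tra(Z_{a,s}^TZ_{b,s}P_{b,s}L_a)\Bigr)=0 .
\]
The left side is $\sum_k\varphi(z^k)$, where $(z^k_{a,s})^T$ is the $k$th row of $Z_{a,s}$. Each $z^k$ satisfies (\ref{eqcons}), by (\ref{eqZ}). Hence every $z^k$ is zero.
\end{proof}

Let $N\ge1$, and split $N$ into parts $N_0,\ldots,N_r$ as in (\ref{eqtau}). Take a definite sequence that consists of $N$ {\em lower} layers, then some {\em middle} layers of total width $\rho\ge1$, then $N$ {\em upper} layers. Let $G$ be the subgraph of $\Gamma$ induced by all $d\rho$ vertices of the middle layers and the following $N$ {\em outer} vertices:
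\begin{itemize}
\item one vertex of colour $0$ from each of $N_0$ lower layers;
\item for each $s\ge1$, one vertex of colour $s$ from each of $N_s$ upper layers.
\end{itemize}
Two outer vertices are non-adjacent exactly when they have the same colour. So there are $\tau(N)$ missing edges between outer vertices.

\begin{lem}\label{lemG}
Every PSD stress matrix of $(G,v)$ has rank at most $\rho$. There is one, $\Omega$, of rank $\rho$, such that $\Ys(\Omega)$ consists of all $y$ supported on the missing edges between outer vertices.
\end{lem}
\begin{proof}
Extend a PSD stress matrix of $(G,v)$ by zeros to $\Gamma$ and apply Lemma \ref{lemdef}. Each lower or upper layer has a cell disjoint from $G$, so all its vectors $x^i$ vanish. In a middle layer $a$, the vectors $x^i$ lie in the column space of $X_{a,0}$, which has dimension at most $g_a$. Hence the rank is at most $\rho$.

Write $\Rs^\rho$ as the orthogonal sum of the spaces $\Rs^{g_a}$ over the middle layers. For a vertex $i$ of the middle layer $a$, let $u^i$ be $o^i$ placed in the $a$th summand. For an outer vertex let $u^i=\bz$. Non-adjacent vertices receive orthogonal vectors. The rows of $\sum_iu^i(v^i)^T$ that belong to layer $a$ form the matrix $\sum_sP_{a,s}=\bz$. So the Gram matrix $\Omega$ of the $u^i$ is a PSD stress matrix of rank $\rho$.

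A vector $y$ lies in $\Ys(\Omega)$ if and only if
\begin{equation}\label{eqrow}
\sum_{j\text{ in layer }a}\E(y)_{ij}\,o^j=\bz\qquad\text{for every vertex $i$ of $G$ and every middle layer $a$.}
\end{equation}
This places no condition on the entries between outer vertices. We show that it forces all other entries to vanish.

Let $i$ have layer $b$ and colour $s$, and let $a$ be a middle layer. The non-neighbours of $i$ in layer $a$ lie in the single cell $C_{a,s}$ in each of three cases: $b=a$; $b>a$ and $s\ge1$; $b<a$ and $s=0$. The vectors $o^j$ of a cell are independent, so in these cases (\ref{eqrow}) gives $\E(y)_{ij}=0$ for all $j$ in layer $a$. This covers every outer vertex $i$.

The only entries left are those with $i\in C_{a,s}$ and $j\in C_{b,0}$, where $s\ge1$ and $a<b$ are middle layers. For this $i$ and layer $b$, the remaining terms of (\ref{eqrow}) all belong to the cell $C_{b,0}$. So they vanish too.
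\end{proof}

\subsection{Existence of Definite Sequences}

Our first family uses the classical fact that the kernel $|a-b|$ is conditionally negative definite.

\begin{lem}\label{lemprism}
For all $r\ge1$ and $m\ge1$ there is a definite sequence of $m$ layers of width $1$ with the following properties. All its vectors are nonzero, and no two are parallel if $r\ge2$. The vectors of any layer, together with any one vector of another layer, span $\Rs^d$.
\end{lem}
\begin{proof}
Let $f_1,\ldots,f_r$ be the standard basis of $\Rs^r$. Take every $\B_{a,s}=\{1\}$, and put
\[
P_{a,s}=[\,f_s^T\ \ a\,]\quad(s\ge1),\qquad P_{a,0}=-[\,e^T\ \ ra\,],\qquad L_a=\begin{bmatrix}-ae\\1\end{bmatrix}.
\]
Then $P_{b,s}L_a=b-a$ for $s\ge1$, and $P_{b,0}L_a=-r(b-a)$. In particular $S_{a,s}=0$, so these are layers. The vectors of layer $a$ span the hyperplane orthogonal to $L_a$, which contains no vector of another layer. The stated properties follow.

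Condition (\ref{eqcons}) implies $\sum_az_{a,s}=0$ for each $s$. Hence
\[
\varphi(z)=2\sum_{s=1}^r\sum_{a<b}(b-a)z_{a,s}z_{b,s}=-2\sum_{s=1}^r\sum_{k=1}^{m}\Bigl(\sum_{a\le k}z_{a,s}\Bigr)^2,
\]
which is negative unless $z=\bz$.
\end{proof}

The $d$ vectors of a layer of width $1$ are always dependent, so general position requires wider layers.

\begin{lem}\label{lemgp}
Let $r\ge2$ and $g_1,\ldots,g_m\in\{2,3\}$, with at most one $g_a$ equal to $3$. There is a definite sequence of layers of these widths in which any $d$ vectors are linearly independent.
\end{lem}
\begin{proof}
{\em Step 1: the matrices.}
Choose $1/r>c_1>\cdots>c_m>0$, with $c_a=1/d$ if $g_a=3$. Put $c_{a,s}=c_a$ for $s\ge1$ and $c_{a,0}=1-rc_a$. For each $a$, these $d$ numbers are positive and have sum $1$. Choose $L_a$ of rank $g_a$ whose rows $l_{a,s}^T$, $0\le s\le r$, satisfy $\|l_{a,s}\|^2=c_{a,s}$. If $g_a=3$, we make the specific choice
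\[
l_{a,s}=\frac1{\sqrt{3d}}\Bigl(1,\ \sqrt2\cos\frac{2\pi s}{d},\ \sqrt2\sin\frac{2\pi s}{d}\Bigr)^T,
\]
for which $L_a^TL_a=I/3$ because $d\ge3$. Let $f_0,\ldots,f_r$ be the standard basis of $\Rs^d$, and put
\[
M_{a,s}=f_sf_s^T-c_{a,s}I,\qquad P_{a,s}=L_a^TM_{a,s}.
\]
Then $\sum_{s=0}^rP_{a,s}=\bz$, and $S_{a,s}=l_{a,s}l_{a,s}^T-c_{a,s}L_a^TL_a$ is symmetric with trace zero.

\smallskip
{\em Step 2: definiteness.}
On families $\zeta=(\zeta_{a,s})$ of vectors in $\Rs^d$, $1\le a\le m$, $1\le s\le r$, define the symmetric bilinear form
\[
\beta(\zeta,\eta)=\sum_{s=1}^r\sum_{a,b}\zeta_{a,s}^TM_{\max(a,b),s}\,\eta_{b,s}.
\]
With $c_{m+1}=0$,
\[
\beta(\zeta,\zeta)=\sum_{s=1}^r\Bigl(f_s^T\sum_a\zeta_{a,s}\Bigr)^2-\sum_{s=1}^r\sum_{k=1}^m(c_k-c_{k+1})\Bigl\|\sum_{a\le k}\zeta_{a,s}\Bigr\|^2 .
\]
So $\beta$ is negative definite on a subspace of codimension $r$. It is therefore not PSD on any subspace of dimension $r+1$.

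For $h\in\Rs^d$ orthogonal to $f_0$, define $\eta$ by $\eta_{1,s}=h$ for all $s$ and $\eta_{a,s}=\bz$ for $a>1$. These families form an $r$-dimensional space $H$. The form $\beta$ is positive definite on $H$, since $\beta(\eta,\eta)=(1-rc_1)\|h\|^2$.

Let $z\ne\bz$ satisfy (\ref{eqcons}) and put $\zeta_{a,s}=L_az_{a,s}$. Then $\zeta\ne\bz$ and $\varphi(z)=\beta(\zeta,\zeta)$. For $\eta\in H$,
\[
\beta(\eta,\zeta)=h^T\sum_b\sum_{s=1}^rM_{b,s}L_bz_{b,s}=0
\]
by (\ref{eqcons}). In particular $\zeta\notin H$. If $\varphi(z)\ge0$, then $\beta$ would be PSD on the $(r+1)$-dimensional space $H+\Rs\zeta$. Hence $\varphi(z)<0$.

All changes made to the matrices below are taken small enough to preserve definiteness. In Steps 3 and 4 we treat one layer and drop the index $a$.

\smallskip
{\em Step 3: the bases.}
We choose orthonormal bases $\B_s$, with $o^TS_so=0$ for $o\in\B_s$, so that:
\begin{enumerate}
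\item[(i)] no two of the $dg$ basis vectors are parallel;
\item[(ii)] any $g$ of the $dg$ vectors $S_so$, $o\in\B_s$, are linearly independent.
\end{enumerate}

Let $g=2$. Add $\Delta_s(L^TL)^{-1}L^T$ to $P_s$, where the $\Delta_s$ are small traceless symmetric matrices with sum zero. This adds $\Delta_s$ to $S_s$. The traceless symmetric matrices of order $2$ form a plane, and any two of the $\Delta_s$ can be chosen freely since $d\ge3$. So a generic choice makes every two of the $S_s$ linearly independent. The quadratic form of a nonzero matrix in this plane vanishes on exactly two perpendicular lines, and either line determines the matrix up to a factor. Taking $\B_s$ along these lines gives (i). As $S_so$ is nonzero and perpendicular to $o$, (ii) follows.

Let $g=3$. Then $S_s=l_sl_s^T-I/(3d)$ is invertible. Since $\|l_s\|^2=1/d$, there is an orthonormal basis $\B_s$ with $l_s^To=1/\sqrt{3d}$ for each of its members, and then $o^TS_so=0$. This remains true if we rotate $\B_s$ about $l_s$ through any angle $\theta_s$. As $\theta_s$ varies, both $o$ and $S_so$ describe circles that lie in no plane through the origin.

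Pairs and triples taken from one basis satisfy (i) and (ii) automatically. Any other pair or triple has a member that is the only one from its basis, and that member can be rotated out of the span of the others. Thus each single requirement in (i) and (ii) holds for some angles. Each is the nonvanishing of a real analytic function of $(\theta_0,\ldots,\theta_r)$, so all of them can be met at once.

\smallskip
{\em Step 4: independence within a layer.}
We arrange that any $d$ vectors of the layer are independent. If $d=g$, this follows from (ii), since $L^TP_s^To=S_so$. Otherwise, let the columns of $J$ be an orthonormal basis of the null space of $L^T$. Add $R_sJ^T$ to $P_s$, where the $R_s$ are $g\times(d-g)$ matrices with sum zero. This leaves every $S_s$ unchanged.

Fix a set $T$ of $d$ pairs $(s,o)$ with $o\in\B_s$. The corresponding vectors of the modified layer are independent if and only if the rows
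\[
o^T(P_s+R_sJ^T)\,[\,L\ \ J\,]=[\,o^TS_s\ \ \ o^TP_sJ+o^TR_s\,],\qquad (s,o)\in T,
\]
form a nonsingular matrix. Its first $g$ columns are independent by (ii).

We claim that the other columns can be prescribed arbitrarily. If not, there are scalars $\alpha_{s,o}$, supported on $T$ and not all zero, such that $\sum\alpha_{s,o}\,o^Tt_s=0$ for all $t_0,\ldots,t_r\in\Rs^g$ with sum zero. Then $w=\sum_{o\in\B_s}\alpha_{s,o}\,o$ does not depend on $s$, and it is nonzero. So $T$ has exactly one member of each of the $d$ colours, and their basis vectors are all parallel to $w$. This contradicts (i).

The determinant is therefore a nonzero polynomial on the space of admissible $(R_s)$. A small generic choice works for all $T$.

\smallskip
{\em Step 5: independence across layers.}
For invertible matrices $A_a$ of order $d$, replace $P_{a,s}$ by $P_{a,s}A_a$ and $L_a$ by $A_a^{-1}L_a$. This preserves each $S_{a,s}$ and applies $A_a^T$ to the vectors of layer $a$. Among any $d$ vectors of the sequence, those from a common layer are independent by Step 4. So suitable matrices $A_a$ map the $d$ vectors to a basis, and their determinant is a nonzero polynomial in the entries of the $A_a$. Generic matrices $A_a$ near the identity make all these determinants nonzero.
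\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmsharp}]
Put $N=n-d\rho\ge1$. If $r\ge2$ and $\rho\ge2$, write $\rho$ as a sum of twos and at most one three. Use Lemma \ref{lemgp} with these middle widths, and with lower and upper layers of width $2$. In all other cases use Lemma \ref{lemprism} with $m=2N+\rho$. Either way, the vectors are nonzero, and the middle vectors together with any one outer vector span $\Rs^d$.

Form $(G,v)$ as in Lemma \ref{lemG} and pass to $(G,p)$ by Lemma \ref{lemproj}. This is an $r$-dimensional framework on $n$ vertices. Its points are distinct, or in general position, in the cases claimed. By Lemma \ref{lemG}, $\rho(G,p)=\rho$, and some PSD stress matrix $\Omega$ of rank $\rho$ has $\dim\Ys(\Omega)=\tau(N)$. So equality holds in (\ref{eqmain}).

It remains to prove universal rigidity. The graph $G$ is not complete, since it has $d$ colours and more than $d$ vertices. It is connected, since each middle layer is connected and a vertex of colour $0$ is adjacent to all vertices of other colours in higher layers. Let $(G,q)$ be equivalent to $(G,p)$. By Theorem \ref{thmalf}(a) and Lemma \ref{lemG}, all distances in $q$ and $p$ agree, except possibly those between two outer vertices $i,j$ of the same colour.

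If such $i,j$ exist, then every $N_s$ is positive, so some outer vertex $k$ has a different colour. Let $U$ consist of $k$ and the middle vertices. Its points affinely span $\Rs^r$, so $p^i$ and $p^j$ are affine combinations of them. The configurations $q$ and $p$ are congruent on $U\cup\{i\}$ and on $U\cup\{j\}$. Hence $q^i$ and $q^j$ are the same affine combinations of the points $q^l$, $l\in U$. It follows that $\|q^i-q^j\|=\|p^i-p^j\|$.
\end{proof}

We end by showing that the general position statement of Theorem \ref{thmsharp} does not extend to $\rho=1$.

\begin{prop}\label{propone}
Let $(G,p)$ be an $r$-dimensional framework in general position on $n\ge r+3$ vertices, with $\rho(G,p)=1$. Then (\ref{eqmain}) is strict for every PSD stress matrix.
\end{prop}
\begin{proof}
By Lemma \ref{lemmax} we may take $\Omega=ww^T\ne\bz$, and every affine dependency supported on a clique is a multiple of $w$. The support $S$ of $w$ is a clique. By general position it has exactly $d+1$ vertices, and it is the only $K_{d+1}$ in $G$. Let $N=n-d-1\ge1$ be the number of other vertices.

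Each vertex $i\notin S$ has two non-neighbours $j,k\in S$, since otherwise it would lie in a $K_{d+1}$. Setting $y_{ij}=w_k$, $y_{ik}=-w_j$ and all other entries to zero gives a vector of $\Ys(\Omega)$. By Theorem \ref{thmtur} there are also at least $\tau(N)$ missing edges disjoint from $S$, and each gives a coordinate vector in $\Ys(\Omega)$. All these vectors have disjoint supports. Therefore
\[
\dim\Ys(\Omega)\ge\tau(N)+N>\tau(N)+\lfloor N/d\rfloor=\tau(N+1)=\tau(n-d).\qedhere
\]
\end{proof}

\end{document}
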